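\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}
\newtheorem{example}[defi]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ynd}{Y_{\mathrm{nd}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\Enum}{Enum}

\begin{document}

\title{The Number of Scalarizations Required by Polyhedral and Weighted Ordinal Dominance Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial preference information enlarges the dominance cone and thereby shrinks the non-dominated set. For the weighted ordinal cones of Klamroth, Stiglmayr and Sudhoff Santos, it also turns $K$ ordered categories into $2^{K-1}$ Pareto objectives. The standard objective space method may then solve on the order of $N^{2^{K-2}}$ scalarizations to find $N$ non-dominated points.

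We determine how many scalarizations are really needed. To every pointed polyhedral cone $C\subset\R^K$ with non-empty interior we assign an integer $\sigma(C)$, defined by the faces of the dual cone. For $K\geq4$, a randomized algorithm finds all non-dominated points with an expected number of $N^{\sigma(C)}\log^{O(1)}N$ scalarizations, and every algorithm based on convex scalarizations needs $\Omega(N^{\sigma(C)})$ of them. The exponent lies between $\lfloor K/2\rfloor$ and $K-2$, whatever the number of facets. For weighted ordinal cones it is at least $K-2\log_2K-1$ for all positive weights, and it equals $K-\Theta(\log K)$ for almost all of them. Thus the exponential number of objectives need not enter the exponent, but two-sided preference weights nearly double it.

\medskip\noindent
Keywords: multi-objective combinatorial optimization, polyhedral ordering cones, ordinal costs, search region, number of scalarizations
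\end{abstract}

\section{Introduction}\label{sec:intro}

A cyclist can usually say which of two streets is safer, but not by how much. Ordinal optimization models this by sorting the streets into $K$ ordered categories and recording the distance that a route covers in each of them. Often a little more is known, for instance that one meter in some category is as bad as at least $1.5$ and at most $5$ meters in the next better one. \citet{KSS26} describe such bounds by a polyhedral dominance cone, the \emph{weighted ordinal cone}. In their case study, it reduces several hundred efficient routes to a handful. For positive weights the cone has $2^{K-1}$ facets, and they suggest treating every facet as an objective so that algorithms for Pareto dominance apply.

This raises the question of what the preference information costs. General-purpose methods find the non-dominated set by solving a sequence of single-objective problems, called scalarizations. Their effort is measured by the number of these problems as a function of the number $N$ of non-dominated points. For $p$ objectives, the standard method needs $O(N^{\lfloor p/2\rfloor})$ scalarizations. After the transformation the exponent is therefore $2^{K-2}$, and we will see that this bound is attained. On the other hand, the outcome vectors still lie in $\R^K$, so one might hope for the exponent $\lfloor K/2\rfloor$.

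We show that neither value is the right one, and we determine the right one for every polyhedral ordering cone. It is the \emph{cutting number} $\sigma(C)$, the length of a longest sequence of faces of the dual cone in which each face is cut by a hyperplane that contains all earlier faces. Up to a polylogarithmic factor, $N^{\sigma(C)}$ scalarizations are necessary and sufficient (Theorem~\ref{thm:main}). The algorithm uses only weighted sums with upper bounds on the transformed objectives, while the lower bound allows arbitrary convex objectives and constraints. For weighted ordinal cones, the exponent drops from $4$ to $2$ with four categories, from $8$ to $3$ with five, and from $2^{K-2}$ to $K-\Theta(\log K)$ for almost all weights in general (Section~\ref{sec:ordinal}).

The closest earlier work concerns the search region for Pareto dominance. \citet{DK15} prove a linear bound for three objectives. \citet{KLV15} obtain the bound $O(N^{\lfloor p/2\rfloor})$ by describing the search region through local upper bounds, whose number is known from computational geometry \citep{BSTY98,KRSV08}. This carries over to all simplicial cones, including the standard ordinal cone of \citet{KSS23}. For cones with more than $K$ facets, the usual approach is the transformation to Pareto dominance, see also \citet{WS26}. Local upper bounds can be defined in the original space as well, but then no finite set of them need exist, see the discussion in \citeauthor{Quality26}. We are not aware of earlier matching bounds on the number of scalarizations for general polyhedral cones.

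The main difficulty is to cover the search region by few convex sets. Counting the faces of its boundary is not enough, since a non-convex polyhedron may require far more convex pieces than it has faces \citep{Cha84}. Three of our tools have well-known models. We use dyadic intervals as in range trees and in the work of \citet{BCSTT21} on semilinear relations. The random sampling in our algorithm is in the spirit of \citet{Cla95}. The lower bound uses points that cannot see each other, like the hiding sets of \citet{KW15}.

Section~\ref{sec:model} fixes the computational model, and Section~\ref{sec:cutting} introduces the cutting number. In Section~\ref{sec:cover} we construct a small cover of the search region. Section~\ref{sec:number} turns this cover into an algorithm and proves the matching lower bound. The cutting number of weighted ordinal cones is estimated in Section~\ref{sec:ordinal}, and Section~\ref{sec:conclusion} lists what remains open.

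\section{Scalarizations and Search Regions}\label{sec:model}

Throughout, $C\subset\R^K$ with $K\geq2$ is a pointed polyhedral cone with non-empty interior, and $V\coloneqq\{\nu:\nu^\top y\geq0\text{ for all }y\in C\}$ is its dual cone. We fix $d\in\interior(C)$ and let $\A$ be the vertex set of the polytope $\{\nu\in V:\nu^\top d=1\}$. Then $p\coloneqq|\A|$ is the number of facets of $C$, and
\[
 C=\{y\in\R^K:\nu^\top y\geq0\text{ for all }\nu\in\A\}.
\]
The cone is regarded as fixed. In Sections~\ref{sec:model} to~\ref{sec:number}, all constants, including those in the $O$-notation, depend only on $C$.

Let $Y\subset\R^K$ be the finite, non-empty set of outcome vectors of an optimization problem. We want to compute its \emph{non-dominated set}
\[
 \Ynd\coloneqq\{y\in Y:(y-C)\cap Y=\{y\}\}.
\]
In an ordinal path problem, $y_i$ is the length that a path covers in category $i$. The \emph{weighted ordinal cone} $C_{(\omega,\gamma)}$ of \citet{KSS26}, for weights $\omega,\gamma\geq0$ with $\omega_i\gamma_i<1$ for all $i$, is the cone with dual
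\begin{equation}\label{eq:V}
 V=\{\nu\geq0:\ \omega_i\nu_i\leq\nu_{i+1}\text{ and }\gamma_i\nu_{i+1}\leq\nu_i\text{ for }i=1,\dots,K-1\}.
\end{equation}

\begin{defi}\label{def:scal}
A \emph{scalarization} is a problem $\min\{f(y):y\in Y\cap Q\}$ with a convex function $f\colon\R^K\to\R$ and a convex set $Q\subseteq\R^K$. Solving it yields a minimizer or the information that $Y\cap Q=\emptyset$. Ties are broken by a fixed but unknown order of $Y$. An \emph{algorithm} accesses $Y$ only by solving scalarizations. It may be adaptive and randomized, but it must always return $\Ynd$.
\end{defi}

This includes weighted sum, $\eps$-constraint and Tchebycheff scalarizations, applied to either the original or the transformed objectives.

\begin{defi}[cf.~\citealp{KLV15}]
The \emph{search region} of a finite set $S\subset\R^K$ is $R(S)\coloneqq\R^K\setminus(S+C)$. A \emph{zone} is a set
\[
 Z(u)\coloneqq\{y\in\R^K:\nu^\top y<u_\nu\text{ for all }\nu\in\A\},\qquad u\in(\R\cup\{\infty\})^{\A}.
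\]
\end{defi}

Intersections of zones are zones, and every zone satisfies $Z-C\subseteq Z$. Hence $Z\subseteq R(S)$ holds if and only if $Z\cap S=\emptyset$. For the same reason, the scalarization
\begin{equation}\label{eq:P}
 \min\Bigl\{\sum\nolimits_{\nu\in\A}\nu^\top y:\ y\in Y\cap Z\Bigr\}
\end{equation}
returns a point of $\Ynd\cap Z$ if there is one, and it is infeasible otherwise.

\section{Ordering Cones and Cutting Sequences}\label{sec:cutting}

We count $V$ among its own faces. For every face $G$ we fix $d_G\in C$ with $\nu^\top d_G=0$ for $\nu\in\A\cap G$ and $\nu^\top d_G\geq1$ for $\nu\in\A\setminus G$. For a non-zero face we write
\[
 |x|_G\coloneqq\max\{|\nu^\top x|:\nu\in\A\cap G\}.
\]
The smallest face that contains $\alpha,\beta\in\A$ is denoted by $G(\alpha,\beta)$. We call $\alpha$ and $\beta$ \emph{adjacent} if this face is two-dimensional.

\subsection{The Cutting Number}

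\begin{defi}\label{def:cut}
A vector $v\in\R^K$ \emph{cuts} a face $G$ of $V$ if $\nu\mapsto\nu^\top v$ takes both positive and negative values on $G$. A \emph{cutting sequence} is a sequence $(G_1,v_1),\dots,(G_m,v_m)$ in which every $v_k$ cuts the face $G_k$ and is orthogonal to $G_1,\dots,G_{k-1}$. The \emph{cutting number} $\sigma=\sigma(C)$ is the largest length of a cutting sequence.
\end{defi}

The cutting number is invariant under linear isomorphisms, and it can be computed by finitely many linear feasibility tests. For a cutting sequence we put $W_k\coloneqq\lin(G_1\cup\dots\cup G_k)$ and $W_0\coloneqq\{0\}$. These subspaces increase strictly.

\begin{example}\label{ex:five}
Let $K=5$, $\omega_i=1$ and $\gamma_i=\frac12$ for all $i$. Let $G_1$ be generated by $(1,1,1,1,1)$ and $(1,2,2,2,2)$, let $G_2$ be generated by $(1,2,2,4,8)$ and $(1,2,4,8,16)$, and let $G_3=V$. These faces form a cutting sequence with
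\[
 v_1=(3,-2,0,0,0),\qquad v_2=(0,-3,4,-1,0),\qquad v_3=(0,0,2,-3,1).
\]
Here $v_3$ takes opposite signs on $(1,1,1,1,2)\in V$ and $(1,1,1,2,2)\in V$.
\end{example}

\begin{lem}\label{lem:range}
For $K\geq3$ we have $\lfloor K/2\rfloor\leq\sigma(C)\leq K-2$. If $p=K$, then $\sigma(C)=\lfloor K/2\rfloor$.
\end{lem}

\begin{proof}
Take a chain of faces $\{0\}=G_0\subset G_1\subset\cdots$ with $\dim G_k=2k$. Choose $v_k$ orthogonal to $G_{k-1}$ and to a relative interior point of $G_k$, but not to all of $G_k$. Then $v_k$ cuts $G_k$, which proves the lower bound.

Now consider any cutting sequence, of length $m$. Each $G_k$ contains two elements of $\A$ that are not orthogonal to $v_k$ and hence lie in no earlier face. Thus $2m\leq p$, which settles the case $p=K$. For the upper bound let $m\geq2$. Both $v_2$ and $d_{G_1}$ vanish on $W_1$ but not on $G_2$. They are not proportional as functions on $W_2$, because only $v_2$ cuts $G_2$. Hence $\dim W_2\geq\dim W_1+2\geq4$, and $K\geq\dim W_m\geq m+2$.
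\end{proof}

\subsection{Approximate Orthogonality}

The vectors that arise in Section~\ref{sec:cover} are only approximately orthogonal to the faces in question. Moreover, their positive and negative values on a face may differ by an arbitrarily large factor. The next lemma shows that such vectors still yield a cutting sequence.

\begin{lem}\label{lem:approx}
There is $\eps>0$ with the following property. For $k=1,\dots,m$ let $\alpha_k,\beta_k\in\A$ and $v_k\in\R^K$ satisfy $a_k\coloneqq\alpha_k^\top v_k>0$ and $b_k\coloneqq-\beta_k^\top v_k>0$, and let $G_k\coloneqq G(\alpha_k,\beta_k)$. If
\begin{equation}\label{eq:approx}
 |\alpha_k^\top v_l|\leq\eps a_k\quad\text{and}\quad|v_l|_{G_k}\leq\eps b_k\qquad\text{for all }l\neq k,
\end{equation}
then $m\leq\sigma$.
\end{lem}

\begin{proof}
It suffices to exclude $m=\sigma+1$. The constants below do not depend on $\eps$.

A polytope lies in the cone spanned by the edges at any of its vertices \citep[Lemma~3.6]{Zie95}. Hence $\beta_k-\alpha_k=\sum_{\beta}t_\beta(\beta-\alpha_k)$, where $\beta$ runs through the elements of $\A\cap G_k$ adjacent to $\alpha_k$, $t_\beta\geq0$, and $\sum_\beta t_\beta\leq c$ for a constant $c\geq1$. Multiplying by $v_k$ shows that one of these $\beta$ satisfies $\beta^\top v_k\leq a_k-b_k/c$. Let $F\coloneqq\{k:b_k\geq2ca_k\}$. For $k\in F$ we get $-\beta^\top v_k\geq b_k/(2c)\geq a_k$. We replace $\beta_k$ by this $\beta$ and update $b_k$ and $G_k$. Now \eqref{eq:approx} holds with $2c\eps$ in place of $\eps$. With $\kappa_k\coloneqq\min\{a_k,b_k\}$ we have
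\[
 \A\cap G_k=\{\alpha_k,\beta_k\}\text{ and }a_k=\kappa_k\ \text{ for }k\in F,
 \qquad b_k\leq2c\kappa_k\ \text{ for }k\notin F.
\]

For each $l$ we look for $w_l=v_l+\sum_{j\in F\setminus\{l\}}t_jv_j$ with $\beta_k^\top w_l=0$ for all $k\in F\setminus\{l\}$. After equation $k$ is divided by $-b_k$, this system has matrix $I+O(\eps)$ and right-hand side $O(\eps)$. For small $\eps$ it has a solution with $t_j=O(\eps)$. Then
\[
 \alpha_l^\top w_l\geq\kappa_l/2,\qquad\beta_l^\top w_l\leq-\kappa_l/2,\qquad|w_l|_{G_k}=O(\eps\kappa_k)\quad\text{for }k\neq l.
\]
For $k\in F$, the last estimate holds because $|w_l|_{G_k}=|\alpha_k^\top w_l|=O(\eps a_k)$. For $k\notin F$, the vector $v_k$ does not occur in $w_l$, so that $|w_l|_{G_k}=O(\eps b_k)$.

Finally, renumber so that $\kappa_1\leq\dots\leq\kappa_m$. Since $\A$ has only finitely many subsets, the orthogonal projection of $w_l$ onto $\lin(G_1\cup\dots\cup G_{l-1})$ has norm $O(\max_{k<l}|w_l|_{G_k})=O(\eps\kappa_l)$. Subtracting it from $w_l$ gives a vector that is orthogonal to $G_1,\dots,G_{l-1}$ and, for small $\eps$, still cuts $G_l$. This is a cutting sequence of length $\sigma+1$, a contradiction.
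\end{proof}

\section{Covering the Search Region}\label{sec:cover}

This section is devoted to the proof of the following theorem. No general position assumption is made.

\begin{theorem}\label{thm:cover}
For every set $S\subset\R^K$ of $N\geq1$ points, $R(S)$ is a union of $O\bigl(N^{\sigma}\log^{2p^2}(2N)\bigr)$ zones.
\end{theorem}

We grow a zone around a point of $R(S)$ until at most $p$ points of $S$ stop it. We then show that $\sigma$ of these points determine the zone up to a polylogarithmic number of choices.

\subsection{Boxes and Labels}

Call two points $y$ equivalent if they satisfy the same inequalities $\nu^\top y<\nu^\top s$ with $\nu\in\A$ and $s\in S$. Then $R(S)$ is a union of finitely many classes. Let $T$ contain one point from each of them. A zone that avoids $S$ continues to do so if every $u_\nu$ is rounded up to $\{\nu^\top s:s\in S\}\cup\{\infty\}$, and it then is a union of classes. It therefore suffices to cover $T$ by zones that avoid $S$.

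Let $h\coloneqq\lceil\log_2(N+1)\rceil$. Separately for each $\nu\in\A$, choose $t_0<t_1<\dots<t_{2^h}$ such that all $\nu^\top s$, $s\in S$, occur among $t_1,\dots,t_{2^h-1}$ and all $\nu^\top z$, $z\in T$, lie in $[t_0,t_{2^h})$. The \emph{dyadic intervals} of \emph{level} $\ell\in\{0,\dots,h\}$ are the intervals $[t_{i2^\ell},t_{(i+1)2^\ell})$. They form a binary tree. We write $|I|$ for the Euclidean length of $I$ and $\hat I$ for its parent. Intervals of equal level are ordered from left to right. Their lengths may be very different.

A \emph{box} for $z\in T$ is a tuple $(I_\nu)_{\nu\in\A}$ of dyadic intervals with $\nu^\top z\in I_\nu$. Its zone is given by $u_\nu=\sup I_\nu$ and contains $z$. If $I_\nu$ has level $0$ and $s\in S$, then
\begin{equation}\label{eq:leaf}
 \nu^\top s<\sup I_\nu\quad\Longrightarrow\quad\nu^\top s\leq\nu^\top z.
\end{equation}
Since $z\in R(S)$, the zone of the box with all levels $0$ avoids $S$.

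Starting from this box, repeat the following step as long as possible. Among the coordinates $\nu$ that are not \emph{frozen} and whose interval is not the root, select one for which $|\hat I_\nu|$ is smallest. If the zone still avoids $S$ when $I_\nu$ is replaced by $\hat I_\nu$, make this replacement. Otherwise freeze $\nu$, and call the points of $S$ in the rejected zone the \emph{blockers} of this step. The zone of the final box contains $z$ and avoids $S$.

Let $\varphi_1,\dots,\varphi_q\in\A$ be the coordinates in the order in which they are frozen. Let $I^k$ be the box at the $k$-th freezing and let $\lambda_k\coloneqq|\hat I^k_{\varphi_k}|$. For a blocker $s$ of this step, let $J_\nu(s)$ be the smallest dyadic interval that contains $I^k_\nu$ and $\nu^\top s$. Choose a blocker $s_k$ that maximizes the sum of the levels of the intervals $J_\nu(s)$, and call
\[
 J^k\coloneqq(J_\nu(s_k))_{\nu\in\A}
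\]
the $k$-th \emph{label} of $z$. We add the argument $z$ where necessary. The construction has three properties.

\begin{enumerate}
\item[(P1)] For $\nu=\varphi_k$, the interval $I^k_\nu$ is the left child of $J^k_\nu$, and $\nu^\top s_k$ lies in the right child. For $\nu\neq\varphi_k$, either $J^k_\nu=I^k_\nu$, or $\nu^\top s_k$ lies in the left child of $J^k_\nu$ and $I^k_\nu$ is contained in the right child.
\item[(P2)] If $\nu\notin\{\varphi_1,\dots,\varphi_{k-1}\}$ and $I^k_\nu$ is not the root, then $|\hat I^k_\nu|\geq\lambda_k$.
\item[(P3)] Every blocker $s$ of the $k$-th freezing satisfies $\nu^\top(z-s)\geq-\lambda_k$ for all $\nu\in\A$.
\end{enumerate}

Property (P1) holds because $s_k$ lies in the rejected zone but not in the zone of $I^k$, and (P2) is the selection rule. For (P3), note that the lengths of the selected parents never decrease. Thus every interval of the rejected box either has length at most $\lambda_k$, or it has level $0$ and \eqref{eq:leaf} applies.

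The \emph{type} of $z$ consists of $(\varphi_1,\dots,\varphi_q)$ and the levels of all $I^k_\nu$ and $J^k_\nu$. There are $O((h+1)^{2p^2})$ types. \emph{From now on we consider only points of one fixed type.} Then $J^k$ is determined by $s_k$ and takes at most $N$ values. By (P1), the label $J^k$ determines $\lambda_k$, and the labels together determine the final box. We put
\[
 \mu^k_\nu\coloneqq\max\{|J^k_\nu|,\lambda_k\}>0.
\]

\begin{lem}\label{lem:labels}
There is a constant $c_1\geq1$ such that the following holds for all $z,z'$ and $k$.
\begin{enumerate}
\item[(a)] If $J^k_\nu(z)$ equals or lies to the left of $J^k_\nu(z')$ for every $\nu$, then $J^k(z)=J^k(z')$.
\item[(b)] If $J^k(z)=J^k(z')$, then for all $\alpha,\beta\in\A$,
\[
 |\alpha^\top(z-z')|\leq\mu^k_\alpha\quad\text{and}\quad|z-z'|_{G(\alpha,\beta)}\leq c_1\max\{\mu^k_\alpha,\mu^k_\beta\}.
\]
\end{enumerate}
\end{lem}

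\begin{proof}
(a) Let $s\coloneqq s_k(z)$ and fix $\nu$. Suppose that $J^k_\nu(z)=J^k_\nu(z')$. By (P1) and the equality of the types, $s$ satisfies the $\nu$-inequality of the rejected zone of $z'$, and the smallest dyadic interval containing $I^k_\nu(z')$ and $\nu^\top s$ is $J^k_\nu(z')$. If instead $J^k_\nu(z)$ lies to the left of $J^k_\nu(z')$, then $s$ also satisfies this inequality, and the smallest such interval has a higher level than $J^k_\nu(z')$. So $s$ is a blocker for $z'$. By the choice of $s_k(z')$, the second case does not occur.

(b) The first inequality holds because $\alpha^\top z,\alpha^\top z'\in J^k_\alpha$. Put $\mu\coloneqq\max\{\mu^k_\alpha,\mu^k_\beta\}$ and $G\coloneqq G(\alpha,\beta)$, and let $x$ be $z-s$ or $z'-s$. We have just seen that $s$ is a blocker for both points. Hence $\nu^\top x\geq-\mu$ for all $\nu\in\A$ by (P3). We also have $(\alpha+\beta)^\top x\leq2\mu$. As $\alpha+\beta$ lies in the relative interior of $G$, we can write $\alpha+\beta=\sum_{\nu\in\A\cap G}t_\nu\nu$ with constants $t_\nu>0$. It follows that $t_\nu\,\nu^\top x\leq(2+\sum_{\nu'}t_{\nu'})\mu$ for every $\nu\in\A\cap G$. Thus $|x|_G=O(\mu)$, and the triangle inequality completes the proof.
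\end{proof}

\subsection{Counting the Labels}

Fix an integer $M\geq c_1/\eps$, with $\eps$ from Lemma~\ref{lem:approx}.

\begin{defi}
Let $k\in\{1,\dots,q\}$ and $E\subseteq\{k+1,\dots,q\}$. The \emph{$(k,E)$-fiber} of $z$ consists of the points that share with $z$ all labels $J^l$ with $l<k$ or $l\in E$. The point $z$ is \emph{$(k,E)$-movable} if there are a difference $v$ of two points of this fiber and $\alpha,\beta\in\A$ with
\begin{equation}\label{eq:movable}
 \alpha^\top v\geq M\mu^k_\alpha(z)\quad\text{and}\quad-\beta^\top v\geq M\mu^k_\beta(z).
\end{equation}
\end{defi}

\begin{lem}\label{lem:few}
There is a constant $c_2\geq1$ such that, in every $(k,E)$-fiber, the points that are not $(k,E)$-movable have at most $c_2$ different $k$-th labels.
\end{lem}

\begin{proof}
List one such point for each label. Color a pair of them by recording for every $\nu$ whether $J^k_\nu$ moves left, stays, or moves right from the earlier to the later point. There are at most $3^p$ colors. If the list is longer than a suitable constant $c_2$, Ramsey's theorem gives a monochromatic subsequence $z^1,\dots,z^n$ with $n=4M+5$. By Lemma~\ref{lem:labels}(a), there are $\alpha,\beta\in\A$ such that along this sequence $J^k_\alpha$ moves strictly right and $J^k_\beta$ moves strictly left.

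For $\nu=\varphi_l$ with $l<k$, the interval $I^k_\nu$ is the left child of $J^l_\nu$. It is thus constant on the fiber, and so is $J^k_\nu$, which contains it and has a fixed level. Hence $\alpha\notin\{\varphi_1,\dots,\varphi_{k-1}\}$. Also, $J^k_\alpha$ is not the root. So (P2) yields $|\hat J^k_\alpha(z^t)|\geq\mu^k_\alpha(z^t)$ for all $t$.

Each parent $\hat J^k_\alpha(z^t)$ occurs for at most two consecutive indices $t$. For $3\leq t\leq n-2$ it therefore lies between $\alpha^\top z^1$ and $\alpha^\top z^n$. With $v\coloneqq z^n-z^1$, and with the same argument for $\beta$, we obtain
\[
 \sum_{t=3}^{n-2}\mu^k_\alpha(z^t)\leq2\,\alpha^\top v,\qquad\sum_{t=3}^{n-2}\mu^k_\beta(z^t)\leq-2\,\beta^\top v.
\]
So each inequality in \eqref{eq:movable} fails for at most $2M$ of these $4M+1$ points. One of them is movable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
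For a point $z$, start with $E=\emptyset$. For $k=q,q-1,\dots,1$, add $k$ to $E$ if $z$ is $(k,E)$-movable. Call the result $E(z)$.

We claim that $|E(z)|\leq\sigma$. For $k\in E(z)$, take $v_k,\alpha_k,\beta_k$ from \eqref{eq:movable}. By exchanging $\alpha_k$ with $\beta_k$ and negating $v_k$ if necessary, we may assume that $\mu^k_{\alpha_k}(z)\leq\mu^k_{\beta_k}(z)$. Let $l\in E(z)\setminus\{k\}$. Whether $k<l$ or $k>l$, the vector $v_l$ is a difference of two points whose $k$-th label is $J^k(z)$. Lemma~\ref{lem:labels}(b) gives
\[
 |\alpha_k^\top v_l|\leq\mu^k_{\alpha_k}(z)\leq\eps\,\alpha_k^\top v_k,\qquad
 |v_l|_{G(\alpha_k,\beta_k)}\leq c_1\mu^k_{\beta_k}(z)\leq-\eps\,\beta_k^\top v_k.
\]
The claim now follows from Lemma~\ref{lem:approx}.

Fix a set $E$ and count the label sequences of the points with $E(z)=E$. There are at most $N^\sigma$ choices for the labels with indices in $E$. Choose the other labels in increasing order of $k$. When $k\notin E$ is reached, the labels chosen so far determine the $(k,E\cap\{k+1,\dots,q\})$-fiber of $z$, in which $z$ is not movable. By Lemma~\ref{lem:few}, there are at most $c_2$ choices for $J^k$. Each type thus produces at most $(2c_2)^pN^\sigma$ final boxes. Summing over the types proves the theorem.
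\end{proof}

For fixed $C$, the construction takes a number of arithmetic operations that is polynomial in $N$.

\section{The Number of Scalarizations}\label{sec:number}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K\geq4$ and let $C\subset\R^K$ be a pointed polyhedral cone with non-empty interior, $p$ facets and cutting number $\sigma$.
\begin{enumerate}
\item[(a)] There is an algorithm that, for every $Y$, solves an expected number of $O\bigl(N^\sigma\log^{2p^2}(2N)\bigr)$ scalarizations, where $N=|\Ynd|$. All of them have the form \eqref{eq:P}, and $N$ need not be known in advance.
\item[(b)] For every $N\geq\sigma$ there is a set $Y$ of positive integer vectors with $|\Ynd|\leq N$ on which every algorithm solves at least $(N/\sigma)^\sigma$ scalarizations.
\end{enumerate}
\end{theorem}

\subsection{An Output-Sensitive Algorithm}

Theorem~\ref{thm:cover} provides a short certificate that a set $S$ is all of $\Ynd$. However, the cover may change completely when a point is added to $S$, and checking a new cover after every discovery could cost an additional factor of $N$. We avoid this by exploring randomly chosen zones for a random length of time. At the end of this period, a full sweep through the cover is cheap in expectation.

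Let $g(n)=\lceil c\,n^\sigma\log^{2p^2}(2n)\rceil$, where $c$ is so large that Theorem~\ref{thm:cover} yields at most $g(n)$ zones for every set of at most $2n$ points. For a zone $Q$ let $n_Q\coloneqq|\Ynd\cap Q|$. The following procedure $\Enum(Q,n)$, where $n$ is a power of $8$, returns $\min\{n,n_Q\}$ points of $\Ynd\cap Q$. Within it, $\mathcal Z(S)$ is the cover of $R(S)$ from Theorem~\ref{thm:cover}, padded by repetitions to a list of exactly $g(n)$ zones.

\begin{enumerate}
\item If $n=1$, solve \eqref{eq:P} for the zone $Q$ and return the result.
\item Put $b\coloneqq n/8$ and $S\coloneqq\Enum(Q,b)$. If $|S|<b$, return $S$.
\item While $|S|<n$, perform the following \emph{round}.
\begin{itemize}
\item \emph{Sampling.} Draw $t\in\{0,\dots,g(n)-1\}$ uniformly. Repeat $t$ times: draw an entry $Z$ of the current list $\mathcal Z(S)$ uniformly and add $\Enum(Q\cap Z,b)$ to $S$. As soon as the round has added at least $b$ points, end it without a sweep.
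\item \emph{Sweep.} Call $\Enum(Q\cap Z,b)$ for every entry $Z$ of $\mathcal Z(S)$, and afterwards add all results to $S$. If every call returned fewer than $b$ points, go to Step~4.
\end{itemize}
\item Return $\min\{n,|S|\}$ points of $S$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Whenever a cover is computed we have $|S|<n+b\leq2n$, so the lists exist. Their zones avoid $S$ and cover $\Ynd\setminus S$. By induction on $n$, a sweep in which every call returns fewer than $b$ points therefore ends with $S=\Ynd\cap Q$. Every other round adds at least $b$ points. So the procedure is correct. Round $j$ starts with $|S|\geq jb$, and hence there are at most $\min\{n,n_Q\}/b$ rounds.

Define $\tau(1)\coloneqq0$ and $\tau(n)\coloneqq5\,\tau(n/8)+16\,g(n)/n$. We show by induction that the expected number of scalarizations in $\Enum(Q,n)$ is at most
\begin{equation}\label{eq:cost}
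 1+\tau(n)\min\{n,n_Q\}.
\end{equation}
This is clear for $n=1$. If $n_Q<b$, it follows from $\tau(b)\leq\tau(n)$. So let $n_Q\geq b$. The size of the output of a recursive call is fixed when the call is made, and its expected cost is at most $1$ plus $\tau(b)$ times this size.

Consider one round, conditioned on everything that precedes it. Imagine that the sampling is run for $g(n)$ steps. Let $X_i$ be the size of the output in step $i$, with $X_i=0$ if the round has already ended. All sampled points are new, so $\sum_iX_i<2b$. In particular, the actual sampling outputs fewer than $2b$ points. A sweep that starts after $t$ steps runs through the very list from which step $t+1$ would draw. The sum of its output sizes is therefore $g(n)$ times the conditional expectation of $X_{t+1}$ given the first $t$ steps. This also holds, with value $0$, if the round has ended. Since $t$ is uniform and independent of the sampling steps, the expected sum is
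\[
 \frac1{g(n)}\sum_{t=0}^{g(n)-1}g(n)\,\mathbb E[X_{t+1}]\leq2b.
\]
A round makes at most $2g(n)$ calls, so its expected cost is at most $2g(n)+4b\,\tau(b)$. Including Step~2, the total is at most
\[
 1+b\,\tau(b)+\frac{\min\{n,n_Q\}}{b}\bigl(2g(n)+4b\,\tau(b)\bigr)\leq1+\tau(n)\min\{n,n_Q\},
\]
which proves \eqref{eq:cost}.

By Lemma~\ref{lem:range} we have $\sigma\geq2$, and hence $8^{\sigma-1}>5$. The recurrence thus gives $\tau(n)=O(g(n)/n)$. The algorithm calls $\Enum(\R^K,n)$ for $n=1,8,64,\dots$ until fewer than $n$ points are returned. The last value satisfies $n\leq8N$, and the expected costs add up to $O(g(N))$.
\end{proof}

\begin{rem}
If $Y\subseteq\{0,\dots,U\}^K$ for a known $U$, randomization can be avoided. Let $S$ be the set of points found so far. Call a grid point undecided if it lies neither in $S+C$ nor in a zone for which \eqref{eq:P} was infeasible. While there are undecided points, solve \eqref{eq:P} for a zone that avoids $S$ and contains as many of them as possible. By Theorem~\ref{thm:cover}, each infeasible problem decides at least a fraction $1/g(N)$ of them. So at most $N+1+g(N)\,K\ln(U+1)$ scalarizations are solved.
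\end{rem}

\subsection{A Matching Lower Bound}

Each face of a cutting sequence gives rise to a staircase of non-dominated points. We place the staircases at widely separated scales. The fine directions then hardly affect the coarse staircases, and by orthogonality the coarse directions do not affect the fine ones at all.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take a cutting sequence of length $\sigma$. Scale each $v_k$ so that on $\A\cap G_k$ it takes a value of at least $4$ and a value of at most $-4$. Let $n\coloneqq\lfloor N/\sigma\rfloor$ and $B\coloneqq4\sigma n\max_k|v_k|_V$. For $\xi\in[0,n]^\sigma$, $k\in\{1,\dots,\sigma\}$ and $j\in\{1,\dots,n\}$ define
\[
 z(\xi)\coloneqq\sum_{l=1}^\sigma\xi_lB^lv_l,\qquad s^{k,j}\coloneqq(j-\tfrac12)B^kv_k-B^kd-L\,d_{G_k}.
\]
We choose $L$ so large that $\nu^\top(z(\xi)-s^{k,j})>0$ for all $\xi,k,j$ and all $\nu\in\A\setminus G_k$. For $\nu\in\A\cap G_k$ the terms with $l>k$ vanish, so
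\begin{equation}\label{eq:stairs}
 B^{-k}\,\nu^\top(z(\xi)-s^{k,j})=(\xi_k-j+\tfrac12)\,\nu^\top v_k+1+\theta\quad\text{with }|\theta|\leq\tfrac14.
\end{equation}

Let $S$ be the set of all $s^{k,j}$, and let $H$ be the set of all $z(\xi)$ with integer $\xi$. For integer $\xi$, some $\nu\in\A\cap G_k$ makes \eqref{eq:stairs} at most $-\frac34$. Hence $H\subseteq R(S)$. If $\xi_k=j-\frac12$, then \eqref{eq:stairs} is at least $\frac34$, so $z(\xi)\in s^{k,j}+\interior(C)$. Any two distinct integer vectors have a rational convex combination with a coordinate of this form. Therefore $|H|=(n+1)^\sigma$, and any two points of $H$ have a rational convex combination in $S+\interior(C)$.

Let $Y$ consist of $S$ and one such combination for each pair. The properties just proved survive small perturbations of $S$ and $H$. After a perturbation, a scaling and a translation we may thus assume that all points of $Y\cup H$ are positive integer vectors. We have $\Ynd\subseteq S$, so $|\Ynd|\leq N$.

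Consider a run of an algorithm on $Y$. With a scalarization that returns $y^*$ associate the set $\{y\in Q:f(y)<f(y^*)\}$, and with an infeasible one associate $Q$. These sets are convex and disjoint from $Y$, so each contains at most one point of $H$. If the run solves fewer than $|H|$ scalarizations, some $z\in H$ lies in none of the sets. The run then receives the same answers on $Y\cup\{z\}$, with $z$ last in the tie-breaking order. But $z\notin S+C=Y+C$, so $z$ is non-dominated in $Y\cup\{z\}$ and the output is wrong there. Hence at least $(n+1)^\sigma\geq(N/\sigma)^\sigma$ scalarizations are solved.
\end{proof}

The sets $Y$ and $Y\cup\{z\}$ are outcome sets of ordinal shortest path problems with unit lengths. It suffices to join two nodes by internally disjoint paths, one for each outcome vector $y$, with $y_i$ edges in category $i$.

\section{The Cutting Number of Weighted Ordinal Cones}\label{sec:ordinal}

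It remains to evaluate the exponent for the cones that motivated the question. We use the term \emph{positive weights} if $\omega_i,\gamma_i>0$ and $\rho_i\coloneqq1/(\omega_i\gamma_i)>1$ for all $i$.

\begin{theorem}\label{thm:ordinal}
For all positive weights,
\[
 \sigma(C_{(\omega,\gamma)})\geq K-2\lfloor\log_2K\rfloor-1.
\]
If $\rho_1,\dots,\rho_{K-1}$ are algebraically independent over $\mathbb Q$, which holds for Lebesgue almost all positive weights, then also
\[
 \sigma(C_{(\omega,\gamma)})\leq K-\tfrac19\log_2K.
\]
\end{theorem}

After dividing $\nu_i$ by $\omega_1\cdots\omega_{i-1}$, the cone \eqref{eq:V} becomes
\[
 V=\{\nu:\nu_i\leq\nu_{i+1}\leq\rho_i\nu_i\text{ for }i=1,\dots,K-1\}.
\]
Its non-zero elements are positive, and the ratios $\nu_{i+1}/\nu_i\in[1,\rho_i]$ can be chosen independently. We call the pair of coordinates $(i,i+1)$ the \emph{link} $i$. A non-zero face is obtained by declaring each link \emph{low} (ratio $1$), \emph{high} (ratio $\rho_i$) or \emph{free}. In its relative interior, the ratios at the free links lie strictly between $1$ and $\rho_i$. A positive vector in which every link is low or high spans an extreme ray and is called a \emph{corner}.

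The free links of a face $G$ divide $\{1,\dots,K\}$ into intervals. For each of them, take a vector that is positive with the prescribed ratios on this interval and zero elsewhere. These \emph{pieces} form a basis of $\lin G$. We write $e_i$ for the unit vectors and $w|_P$ for the vector obtained from $w$ by setting the coordinates outside $P$ to zero.

\subsection{Long Cutting Sequences}

Call a subspace $W$ \emph{closed} if it contains every face $G$ whose relative interior meets $W$ and for which $\dim(W+\lin G)\leq\dim W+1$.

\begin{lem}\label{lem:closed}
If $\R^K$ is the only closed subspace that contains $r$ given vectors, then $\sigma\geq K-r$.
\end{lem}

\begin{proof}
Start with the span $W$ of the given vectors. As long as $W\neq\R^K$, some face $G\not\subseteq W$ shows that $W$ is not closed. Choose $v$ orthogonal to $W$ but not to $G$. It vanishes at a relative interior point of $G$ and hence cuts $G$. Append $(G,v)$ to the sequence and replace $W$ by $W+\lin G$. Each step raises the dimension by exactly one.
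\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ordinal}]
Let $D\coloneqq\lfloor\log_2K\rfloor$, and let $w^0$ be a corner whose odd links are low and whose even links are high. For $\ell=1,\dots,D$ we define two further corners by switching links of $w^0$ between low and high. For every odd multiple $i\leq K$ of $2^\ell$, we switch link $i-1$ in $w^{\ell,-}$, and we switch link $i$ (if $i<K$) in $w^{\ell,+}$.

Let $W$ be a closed subspace containing these $2D+1$ corners. We show for $\ell=D+1,D,\dots,0$ that $e_i\in W$ for all multiples $i$ of $2^\ell$. Then $W=\R^K$, and Lemma~\ref{lem:closed} applies. For $\ell=D+1$ there is nothing to prove. Assume that the statement holds for $\ell+1$.

Let $w$ be $w^0$ or, if $\ell\geq1$, one of $w^{\ell,\pm}$. Let $j<K$ be a multiple of $2^{\ell+1}$. In $w$, link $j-1$ is low and link $j$ is high. For small $t>0$, the vector $w+te_j\in W$ therefore lies in the relative interior of the face obtained from $w$ by freeing these two links. The pieces of this face are $w|_{[1,j-1]}$, $e_j$ and $w|_{[j+1,K]}$. Since $w,e_j\in W$, they add at most one dimension to $W$, so they all lie in $W$. By taking differences, and using $e_K\in W$ if $2^{\ell+1}$ divides $K$, we get $w|_P\in W$ for every maximal interval $P$ that contains no multiple of $2^{\ell+1}$.

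For $\ell=0$ these intervals are the single odd coordinates, and we are done. For $\ell\geq1$, let $i$ be an odd multiple of $2^\ell$. It is the only one in its interval $P$. Within $P$, the corners $w^0$ and $w^{\ell,-}$ differ exactly in link $i-1$. Hence the span of $w^0|_P$ and $w^{\ell,-}|_P$ contains $w^0|_{P\cap[1,i-1]}$. In the same way $w^{\ell,+}$ gives $w^0|_{P\cap[1,i]}\in W$, which is trivial if $i=K$. The difference of these two vectors is a positive multiple of $e_i$.
\end{proof}

\subsection{Generic Weights}

In this subsection $\rho_1,\dots,\rho_{K-1}$ are algebraically independent. A \emph{window} is an interval of coordinates. Its links are those with both coordinates in the window. The \emph{pattern} of a corner on a window records which of these links are high. Two corners have the same pattern if and only if they are proportional on the window.

\begin{lem}\label{lem:generic}
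Let the window $P''$ begin directly after the window $P'$. If a finite family of corners has the same rank $q$ on $P'$ as on $P'\cup P''$, then it has at most $q$ different patterns on $P''$.
\end{lem}

\begin{proof}
Write the corners as the rows of a matrix with columns indexed by $P'\cup P''$, scaled so that the first column consists of ones. The columns in $P'$ have entries in the field $\mathbb F$ generated over $\mathbb Q$ by the $\rho_i$ of the links of $P'$. Their span $\mathcal L$ has dimension $q$ and is defined by linear equations over $\mathbb F$. By assumption it contains all columns.

Let $x$ be the last column of $P'$. Group the rows by their pattern $\pi$ on the window formed by the last coordinate of $P'$ together with $P''$. Let $x^\pi$ be $x$ with the entries outside group $\pi$ set to zero. The last column of $P''$ equals
\[
 \sum_\pi\Bigl(\prod_{i\text{ high in }\pi}\rho_i\Bigr)x^\pi.
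\]
These products are linearly independent over $\mathbb F$, so every $x^\pi$ satisfies the equations of $\mathcal L$. The vectors $x^\pi$ are non-zero and have disjoint supports. Hence there are at most $q$ groups.
\end{proof}

Fix a cutting sequence and put $\delta_k\coloneqq\dim W_k-\dim W_{k-1}-1\geq0$. A window $P$ is \emph{intact} at time $k$ if none of its links is free in any of $G_1,\dots,G_k$. Its \emph{rank} at time $k$ is the dimension of $W_k|_P$. A window whose size is divisible by $8$ is split into equal consecutive parts $P_1,\dots,P_8$. It is \emph{stable} if all parts have the same rank as $P$. Equivalently, every vector of $W_k$ that vanishes on one part vanishes on $P$.

\begin{lem}\label{lem:stable}
Let $P$ be intact and stable at time $k-1$.
\begin{enumerate}
\item[(a)] At most $2(\delta_k+1)$ links of $P$ are free in $G_k$.
\item[(b)] If $\delta_k=0$, then $P$ is intact at time $k$ and $W_k|_P=W_{k-1}|_P$.
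\end{enumerate}
\end{lem}

\begin{proof}
(a) The subspace $W_{k-1}\cap\lin G_k$ has codimension $\delta_k+1$ in $\lin G_k$. Suppose that $\delta_k+2$ pieces of $G_k$ had supports that meet $P$ but miss $P_1$. A non-trivial combination of them would lie in $W_{k-1}$ and would vanish on $P_1$ but not on $P$, contrary to stability. So there are at most $\delta_k+1$ such pieces, and the same holds for $P_8$. For each free link of $P$, the piece that starts there misses $P_1$ or the piece that ends there misses $P_8$.

(b) Here $W_{k-1}\cap\lin G_k$ is the hyperplane of $\lin G_k$ orthogonal to $v_k$. Since $v_k$ cuts $G_k$, some $w\in W_{k-1}$ lies in the relative interior of $G_k$. By (a), one of the windows $P_1\cup P_2,\dots,P_7\cup P_8$ contains no free link of $G_k$. Call it $P'\cup P''$. On this window $w$ agrees with a corner.

Choose a corner $w^l\in G_l$ for each $l<k$. As $P$ is intact, their restrictions span $W_{k-1}|_P$. Let $q$ be the rank of $P$. By stability, the family $w^1,\dots,w^{k-1},w$ has rank $q$ both on $P'$ and on $P'\cup P''$. By Lemma~\ref{lem:generic}, it has at most $q$ patterns on $P''$. The corners $w^l$ alone have rank $q$ on $P''$ and so already account for $q$ patterns. Thus $w-tw^l$ vanishes on $P''$ for some $l$ and $t>0$, and by stability it vanishes on $P$. All links of $P$ are therefore low or high in $w$, so none is free in $G_k$. Consequently $(\lin G_k)|_P$ is spanned by $w|_P\in W_{k-1}|_P$.
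\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ordinal}]
Let the cutting sequence have length $m=K-r$. Then $\sum_k\delta_k=\dim W_m-m\leq r$, and $r\geq\delta_1\geq1$. Suppose that $K\geq8^{3r}$.

We follow an intact window through the sequence. At time $0$ we take any window of size $8^{3r}$. Its rank is $0$. To get from time $k-1$ to time $k$, we first replace the window by a part of smaller rank until it is stable. If $\delta_k=0$, the window then stays intact and keeps its rank by Lemma~\ref{lem:stable}(b). If $\delta_k\geq1$, we divide it into $8^{\delta_k}>2(\delta_k+1)$ equal windows. By Lemma~\ref{lem:stable}(a), one of them contains no free link of $G_k$, and we continue with this one. Since $G_k$ has rank one on it, the rank increases by at most one.

The rank increases by at most $r$ in total, so we pass to a part of smaller rank at most $r$ times. Altogether the size is divided by at most $8^{2r}$. In particular, all these divisions are possible. At time $m$ we have a window of size at least $8^r$ and rank at most $r$. But $W_m$ has codimension at most $r$ in $\R^K$, so this rank is at least $8^r-r>r$. The contradiction shows that $K<8^{3r}$, that is, $r>\frac19\log_2K$.
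\end{proof}

\subsection{Special Cases and Comparison}

In several cases the exponent is known exactly.
\begin{itemize}
\item If $\gamma=0$ or $\omega=0$, the cone has $K$ facets \citep{KSS26}, and $\sigma=\lfloor K/2\rfloor$ by Lemma~\ref{lem:range}. This includes Pareto and standard ordinal dominance.
\item If $K=4$, as in the case study of \citet{KSS26}, then $\sigma=2$ for all weights by Lemma~\ref{lem:range}.
\item If $K=5$, then $\sigma=3$ for all positive weights. As in Example~\ref{ex:five}, let the links of $G_1$ be (free, low, low, low) and those of $G_2$ be (high, free, high, high). Their span contains $e_1$, $e_2$ and two non-proportional vectors supported on $\{3,4,5\}$. So the four corners that generate $G_1$ and $G_2$ are linearly independent, which yields $v_1$ and $v_2$. Their sum lies in the interior of $V$, so a normal vector $v_3$ of their span cuts $G_3=V$. Lemma~\ref{lem:range} gives $\sigma\leq3$.
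\end{itemize}

For comparison, we determine the cost of the standard approach.

\begin{theorem}\label{thm:standard}
For fixed $K$ and fixed positive weights, the generic method of \citet[Algorithm~1]{KLV15}, applied to the $p=2^{K-1}$ objectives $\nu^\top y$, $\nu\in\A$, solves $\Theta(N^{2^{K-2}})$ scalarizations in the worst case over all $Y$ with $|\Ynd|\leq N$.
\end{theorem}

\begin{proof}
The method solves one scalarization for each non-dominated point and one for each local upper bound. The latter are the maximal vectors $u$, within a bounding box in $\R^p$, such that no transformed non-dominated point is smaller than $u$ in all components. Their number is $O(N^{p/2})$ \citep[Proposition~2.6 and Section~2.5]{KLV15}.

For the lower bound, split $\A$ into $p/2$ adjacent pairs by switching the first link. For such a pair $\alpha,\beta$ with face $G$, choose $v_G$ with $\alpha^\top v_G=1$ and $\beta^\top v_G=-1$. Let $Y$ consist of all points $jv_G-L\,d_G$ with $j=1,\dots,n$, where $n=\lfloor2N/p\rfloor$ and $L$ is large. All of them are non-dominated. Choose $j_G\in\{1,\dots,n-1\}$ for each pair, and set $u_\alpha\coloneqq j_G+1$ and $u_\beta\coloneqq-j_G$. Then $Z(u)$ avoids $Y$. Raising $u_\alpha$ admits the point of this pair with $j=j_G+1$, and raising $u_\beta$ admits the one with $j=j_G$. This gives $(n-1)^{p/2}$ local upper bounds.
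\end{proof}

Table~\ref{tab:exp} collects the exponents. They measure the effort in terms of the output size. For a given instance, positive weights $\gamma$ can of course reduce $N$ itself.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
 & standard ordinal cone & \multicolumn{2}{c}{positive weights}\\
\cmidrule(lr){3-4}
categories & optimal & generic method & optimal\\
\midrule
$4$ & $2$ & $4$ & $2$\\
$5$ & $2$ & $8$ & $3$\\
$31$ & $15$ & $2^{29}$ & between $22$ and $29$\\
$K$ & $\lfloor K/2\rfloor$ & $2^{K-2}$ & $K-\Theta(\log K)$\\
\bottomrule
\end{tabular}
\caption{Exponent of $N$ in the worst-case number of scalarizations. The last entry holds for almost all positive weights.}
\label{tab:exp}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For every pointed, full-dimensional polyhedral ordering cone in dimension $K\geq4$, the number of scalarizations needed to compute $N$ non-dominated points is $N^{\sigma(C)}$ up to a polylogarithmic factor. The exponent never exceeds $K-2$, however many facets the cone has. This also covers consistent weights between all pairs of categories, which \citet{KSS26} propose for future study, provided that the resulting cone is pointed.

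For weighted ordinal dominance, one-sided bounds on the trade-offs keep the exponent at $\lfloor K/2\rfloor$. Two-sided bounds raise it to at least $K-2\log_2K-1$, however weak they are. Most of the local upper bounds of the transformed problem can be unnecessary, but this increase cannot be avoided by any method based on convex scalarizations. Methods that use the structure of the feasible set, such as labeling algorithms for paths, are not subject to the lower bound.

We have not tried to optimize the constants or the power of the logarithm, and both are too large to predict practical running times. It remains open whether the logarithmic factor can be removed, and whether a deterministic algorithm attains the same exponent for arbitrary real outcome vectors. It would also be interesting to know whether special weights can make $K-\sigma$ grow more slowly than $\log K$.

\end{document}
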